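# A Short Proof of the Individual Regret Bound for the Distributed Online ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider agents on a fixed connected graph who must choose their states before their convex costs are revealed. Akbari, Gharesifard, and Linder proved that a distributed online version of the alternating direction method of multipliers (ADMM) gives each agent an individual regret of order $\sqrt T$, with explicit constants. We give a short, self-contained proof of their theorem with the same constants. It tracks a single residual, which is the increment of one state vector and whose 1-norm is the radius of a ball containing all the estimates in the network.**

***Index Terms*—ADMM, distributed optimization, individual regret, online convex optimization.**

## I. Introduction

In online convex optimization, a decision maker commits to a state before seeing its cost, and is compared with the best fixed state in hindsight [9]. In the distributed version of the problem, the cost is a sum of terms held by different agents, who can talk only to their neighbors [6], [8]. The *individual regret* of an agent evaluates that agent's states on the costs of the entire network.

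Many algorithms for this problem combine subgradient steps with averaging; see [8] for a recent account. Others are based on the ADMM [2], whose centralized online form was analyzed by Wang and Banerjee [7]. A distributed variant with subgradient steps appears in [5]. Akbari, Gharesifard, and Linder [1] proposed a variant without such steps and bounded its individual regret with no reference to the spectrum of the graph. Their proof, the only one of this bound that we know, passes through six lemmas and relates three different residuals.

The objective of this note is to prove the same theorem using only one residual. The main observation is geometric. A path argument places all the agents' states in a ball whose radius is the 1-norm of that residual. The edge update only takes midpoints, so it cannot leave this ball. As a result, disagreement between agents and movement in time are bounded together, and the usual primal and dual residuals never have to be estimated.

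The other ingredients have earlier sources. The one-step inequality in Lemma 4.2 is equivalent to [1, Lemma 4.4] and is a case of [7, Lemma 2]. We derive it directly by merging the edge and dual variables into one vector, a device familiar from the Douglas–Rachford interpretation of the ADMM [3], [4]. Summing along a path is used in [1, Lemma 4.7], and the absorption of linear terms by Young's inequality is standard and also used in [1]. No result from these works is assumed below.

### A. Preliminaries

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$. For a vector $\mathbf x$ with entries $x_h\in\mathbb R^d$, we let $\|\mathbf x\|_1=\sum_h|x_h|$ and $\|\mathbf x\|_2^2=\sum_h|x_h|^2$. A convex function $f:\mathbb R^d\to\mathbb R$ has *$L$-bounded subgradients* if $|g|\le L$ for all $x$ and all $g\in\partial f(x)$. In that case $|f(x)-f(y)|\le L|x-y|$. In [1], the bound is imposed on the 1-norm of $g$, which implies ours, and the algorithm is written for $d=1$.

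Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph without self-loops, with $\mathcal V=\{1,\dots,N\}$ and $M$ edges. As is implicit in [1], we take $N\ge2$, so every vertex lies on an edge.

## II. Problem Statement

At each time $t\in\{1,\dots,T\}$, agent $i$ chooses $z_i(t)\in\mathbb R^d$ and then learns a convex function $f_i^t:\mathbb R^d\to\mathbb R$. Suppose that $z^\star$ minimizes $\sum_{t}\sum_i f_i^t$. The individual regret of agent $j$ is

$$\mathsf R^j(T)=\sum_{t=1}^T\sum_{i=1}^N\big(f_i^t(z_j(t))-f_i^t(z^\star)\big).\tag{1}$$

For $\mathbf z=(z_1,\dots,z_N)$, we write $F^t(\mathbf z)=\sum_i f_i^t(z_i)$.

## III. Distributed Online ADMM

Each edge $e$ carries a variable $\xi_e\in\mathbb R^d$. Each of the $2M$ pairs $(i,e)$ with $i\in e$ carries a dual variable $\lambda_{i,e}\in\mathbb R^d$. Define linear maps $A$ and $B$ by

$$(A\mathbf z)_{i,e}=z_i,\qquad (B\boldsymbol\xi)_{i,e}=\xi_e .$$

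The constraint $A\mathbf z+B\boldsymbol\xi=0$ then expresses consensus, and $(B^{\mathsf T}\boldsymbol\lambda)_e=\lambda_{i,e}+\lambda_{k,e}$ for $e=\{i,k\}$.

Given $\beta>0$, the algorithm of [1] is as follows.

1) *Initialization:* Take any $\mathbf z(1)$, $\boldsymbol\xi(1)$, and $\boldsymbol\lambda(1)$ with $B^{\mathsf T}\boldsymbol\lambda(1)=0$.

2) *Updates:* For $t=1,\dots,T$, set

$$\mathbf z(t+1)=\operatorname*{argmin}_{\mathbf z}\ F^t(\mathbf z)+\frac\beta2\big\|A\mathbf z+B\boldsymbol\xi(t)+\boldsymbol\lambda(t)/\beta\big\|_2^2,\tag{2}$$

$$\boldsymbol\xi(t+1)=\operatorname*{argmin}_{\boldsymbol\xi}\ \big\|A\mathbf z(t+1)+B\boldsymbol\xi+\boldsymbol\lambda(t)/\beta\big\|_2^2,\tag{3}$$

$$\boldsymbol\lambda(t+1)=\boldsymbol\lambda(t)+\beta\big(A\mathbf z(t+1)+B\boldsymbol\xi(t+1)\big).\tag{4}$$

Problem (2) separates over the agents and problem (3) over the edges. Written entry by entry, these are the updates [1, (5)–(8)].

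By (4), the first-order condition for (3) reads $B^{\mathsf T}\boldsymbol\lambda(t+1)=0$. Hence

$$B^{\mathsf T}\boldsymbol\lambda(t)=0\qquad(t\ge1).\tag{5}$$

Applying $B^{\mathsf T}$ to (4) now shows that the edge update takes midpoints:

$$-\xi_e(t)=\tfrac12\big(z_i(t)+z_k(t)\big)\qquad(e=\{i,k\},\ t\ge2).\tag{6}$$

## IV. Regret Bound for the Distributed Online ADMM

We now state the main result of [1].

**Theorem 4.1 ([1, Theorem 4.1]):** *Let the functions $f_i^t$ be convex with $L$-bounded subgradients, and run the distributed online ADMM with $\beta=(N+1)\sqrt T$. Let $\mathbf z^\star=(z^\star,\dots,z^\star)$, and let $\boldsymbol\xi^\star$ satisfy $A\mathbf z^\star+B\boldsymbol\xi^\star=0$. Then, for every $j\in\mathcal V$,*

$$\begin{aligned}\mathsf R^j(T)\le{}&\frac{\|\boldsymbol\lambda(1)\|_2^2}{2(N+1)\sqrt T}+\sqrt T\,ML^2(N+1)\\&+\frac{(N+1)\sqrt T}{2}\|B\boldsymbol\xi^\star-B\boldsymbol\xi(1)\|_2^2+\frac{N\sqrt T}{2}\|A\mathbf z(1)+B\boldsymbol\xi(1)\|_2^2 .\end{aligned}$$

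The proof uses one residual and one state vector,

$$\mathbf r(t)=A\mathbf z(t)+B\boldsymbol\xi(t-1),\qquad \mathbf v(t)=\boldsymbol\lambda(t)/\beta+B\big(\boldsymbol\xi^\star-\boldsymbol\xi(t)\big),$$

where we set $\boldsymbol\xi(0)=\boldsymbol\xi(1)$. The two summands of $\mathbf v(t)$ are orthogonal by (5), and the dual update (4) is exactly

$$\mathbf v(t+1)=\mathbf v(t)+\mathbf r(t+1).\tag{7}$$

The first lemma compares the updated states with $z^\star$. The second compares them with the state that agent $j$ actually played.

**Lemma 4.2:** *For $1\le t\le T$,*

$$F^t(\mathbf z(t+1))-F^t(\mathbf z^\star)\le\frac\beta2\Big(\|\mathbf v(t)\|_2^2-\|\mathbf v(t+1)\|_2^2-\|\mathbf r(t+1)\|_2^2\Big).$$

*Proof:* Put $\mathbf r=\mathbf r(t+1)$, $\mathbf u=\boldsymbol\lambda(t)/\beta$, and $\mathbf y=B(\boldsymbol\xi^\star-\boldsymbol\xi(t))$. By (2), the vector $-\beta A^{\mathsf T}(\mathbf r+\mathbf u)$ is a subgradient of $F^t$ at $\mathbf z(t+1)$. Since $A(\mathbf z(t+1)-\mathbf z^\star)=\mathbf r+\mathbf y$ and $\mathbf u^{\mathsf T}\mathbf y=0$,

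$$F^t(\mathbf z(t+1))-F^t(\mathbf z^\star)\le-\beta(\mathbf r+\mathbf u)^{\mathsf T}(\mathbf r+\mathbf y)=-\beta\big(\|\mathbf r\|_2^2+\mathbf r^{\mathsf T}\mathbf v(t)\big).$$

Squaring (7) shows that this equals the stated bound. ■

**Lemma 4.3:** *For $1\le t\le T$ and $j\in\mathcal V$,*

$$\sum_{i=1}^N|z_j(t)-z_i(t+1)|\le N\|\mathbf r(t)\|_1+\|\mathbf r(t+1)\|_1 .$$

*Proof:* Subdivide each edge of $\mathcal G$ by a new vertex. Label each original vertex $k$ by $z_k(t)$, and the new vertex on $e$ by $-\xi_e(t-1)$. The subdivided graph is connected, and the differences of the labels across its $2M$ edges are the entries of $\mathbf r(t)$. Summing along a path from $j$ shows that every label lies in the closed ball of radius $\|\mathbf r(t)\|_1$ about $z_j(t)$.

Every $-\xi_e(t)$ lies in this ball too. It is itself a label if $t=1$, and by (6) it is the midpoint of two labels if $t\ge2$.

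Now choose an edge $e(i)$ at each agent $i$. The triangle inequality through $-\xi_{e(i)}(t)$ gives

$$|z_j(t)-z_i(t+1)|\le\|\mathbf r(t)\|_1+|r_{i,e(i)}(t+1)| .$$

The pairs $(i,e(i))$ are distinct, so the claim follows by summing over $i$. ■

*Proof of Theorem 4.1:* Applying $La\le\frac{L^2}{2\sqrt T}+\frac{\sqrt T}{2}a^2$ to each of the $2M$ entries of a residual $\mathbf r$ gives $L\|\mathbf r\|_1\le\frac{ML^2}{\sqrt T}+\frac{\sqrt T}2\|\mathbf r\|_2^2$. The costs are $L$-Lipschitz, so Lemma 4.3 yields

$$\sum_{i=1}^Nf_i^t(z_j(t))-F^t(\mathbf z(t+1))\le\frac{M(N+1)L^2}{\sqrt T}+\frac{\sqrt T}2\Big(N\|\mathbf r(t)\|_2^2+\|\mathbf r(t+1)\|_2^2\Big).\tag{8}$$

Let $\Phi(t)=\frac\beta2\|\mathbf v(t)\|_2^2+\frac{N\sqrt T}2\|\mathbf r(t)\|_2^2$. Adding Lemma 4.2 to (8) and using $\beta=(N+1)\sqrt T$, we get

$$\sum_{i=1}^N\big(f_i^t(z_j(t))-f_i^t(z^\star)\big)\le\frac{M(N+1)L^2}{\sqrt T}+\Phi(t)-\Phi(t+1).$$

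Since $\Phi\ge0$, summing over $t$ gives $\mathsf R^j(T)\le\sqrt T\,ML^2(N+1)+\Phi(1)$. This is the stated bound, because the summands of $\mathbf v(1)$ are orthogonal and so

$$\Phi(1)=\frac{\|\boldsymbol\lambda(1)\|_2^2}{2\beta}+\frac\beta2\|B\boldsymbol\xi^\star-B\boldsymbol\xi(1)\|_2^2+\frac{N\sqrt T}2\|A\mathbf z(1)+B\boldsymbol\xi(1)\|_2^2.\qquad■$$

*Remark 4.4 (Comparison With the Original Proof):* The argument above removes three parts of the proof in [1].

1) There, the movement $z_i(t+1)-z_i(t)$ and the disagreement $z_j(t)-z_i(t)$ are bounded separately [1, Lemmas 4.6 and 4.7]. Each bound has its own comparison of norms and its own use of Young's inequality. Here, one ball argument replaces both.

2) Those bounds bring in the primal residual $A\mathbf z(t)+B\boldsymbol\xi(t)$ and the dual residual $B(\boldsymbol\xi(t+1)-\boldsymbol\xi(t))$. These must be related to $\mathbf r(t+1)$ [1, Lemma 4.5] and then cancelled separately [1, (14)–(16)]. Here, neither sequence is estimated, and these steps disappear.

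3) There, the one-step inequality is assembled from a four-point identity for $\boldsymbol\xi$ and a second identity for $\boldsymbol\lambda$ [1, Lemmas 4.2 and 4.4]. Here, it comes from squaring (7).

*Remark 4.5 (A Smaller Constant):* The same proof sharpens one term of the bound. Let $\rho$ be the largest graph distance from $j$ to another agent. For $i\ne j$, let $P_i$ be a shortest path from $j$ to $i$, and let $e(i)$ be its last edge. Let $P_j$ consist of a single edge $e(j)$ at $j$.

Running the ball argument on $P_i$ instead of $\mathcal G$ uses at most $2\rho$ distinct entries of $\mathbf r(t)$. Applying the scalar Young inequality only to these entries and to $r_{i,e(i)}(t+1)$ gives

$$L|z_j(t)-z_i(t+1)|\le\frac{(2\rho+1)L^2}{2\sqrt T}+\frac{\sqrt T}2\Big(\|\mathbf r(t)\|_2^2+|r_{i,e(i)}(t+1)|^2\Big).$$

Summing over $i$ shows that $M(N+1)$ can be replaced by $N(\rho+\frac12)$ in (8), and hence in the second term of Theorem 4.1. The other three terms are unchanged. The new constant is never larger, since $\rho\le M$ and $N\le2M$. On the complete graph it is $3N/2$, compared with $N(N^2-1)/2$.

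## V. Conclusion and Future Work

We proved the individual regret bound of [1], with its original constants and initialization, from one subgradient inequality, one ball argument, and one telescoping sum. The proof shows that the symmetry of the edges enters through the orthogonality (5) and the midpoint rule (6). Finding substitutes for these two facts is a natural first step toward the extension to directed graphs proposed in [1].
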